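# Sharp Limits of Exchangeable Priors for Testing the Equality of Many Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The default Bayes factor of Dablander et al. (2020) for the equality of $K$ normal variances is labelling invariant, and it is consistent for fixed $K$. We determine how far consistency extends to many groups of unequal size when their Dirichlet prior is replaced by an arbitrary exchangeable prior. First consider fixed proportions of small groups, of finitely many types, together with large groups of a common variance and a common size $N\to\infty$. An explicit index $\rho$ governs the outcome. If $\rho>1$, the best log Bayes factor has order $K$. If $\rho<1$ and $N=o(\sqrt K)$, it has order $K/N^2$. If $\rho<1$ and $N$ is at least of order $\sqrt K$, no exchangeable prior is consistent, although Bartlett's test is. Over all designs, the Kullback–Leibler separation that exchangeable priors need in the worst case is $(3-2\sqrt2+o(1))K\log K$. The impossibility results hold for every scale and labelling invariant test that remains valid under groupwise optional stopping. We prove them by imitating the alternative with stopped null data.

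## 1 Introduction

Variances are often compared across many groups of very different sizes. Some laboratories report duplicate measurements while others report long series, and schools or hospitals can differ in size by orders of magnitude. In such data it is plausible that variability is related to group size.

Building on Jeffreys (1939), Dablander et al. (2020) derived a default Bayes factor for the equality of $K$ variances from a list of desiderata (see also Bayarri et al., 2012). Labelling invariance leads them to an exchangeable prior, and they count sequential sampling among the benefits of the Bayesian approach. They prove consistency for fixed $K$ and proportional sample sizes, and they make the dependence of the rate on $K$ explicit. We ask how much of this consistency a better prior could retain when $K$ grows.

Particular Bayes factors are known to have regions of inconsistency in growing ANOVA models (Berger et al., 2003; Moreno et al., 2010; Wang & Sun, 2012). Lockhart (2019) traces such failures to independence priors and recommends hierarchical ones. These results concern specified priors, whereas ours apply to all exchangeable priors, hierarchical or not. The closest phenomenon that we know is that of Robins and Ritov (1997), where estimators that ignore the design fail to be uniformly consistent. Chen (2022) studies the harm to empirical Bayes methods when precision predicts the parameters. For classical tests of equal variances in balanced designs, Cohen and Marden (1989) studied consistency in terms of Kullback–Leibler separation.

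Our lower bounds compare the alternative with null data observed under a stopping rule. This principle is the duality of Koolen and Grünwald (2022), from which Corenflos (2026) obtained an iterated-logarithm cost of optional stopping in a single data stream. We show that with many separately stopped groups the cost can be all of the evidence, even when the Kullback–Leibler separation has order $K$ or $K\log K$. We also construct priors that attain the resulting bounds.

Section 2 sets up the problem and introduces a prior. Section 3 states the main results, Section 4 discusses special cases and Bartlett's test, and Section 5 concludes. The proofs are in the appendices.

## 2 Bayes Factors for $K$ Groups

### 2.1 Notation and Problem Setup

Group $j\in[K]$ consists of $n_j\ge2$ observations from $\mathcal N(\mu_j,\sigma_j^2)$, and all observations are independent. With $s_j^2$ the unbiased sample variance, put
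$$a_j=\frac{n_j-1}{2},\qquad A=\sum_j a_j,\qquad W_j=a_js_j^2\sim\sigma_j^2\,\mathrm{Gamma}(a_j),\qquad W_+=\sum_jW_j .$$
We keep the right Haar priors of Dablander et al. (2020) on the means and the common scale. A proper prior $\pi$ on the relative precisions $\theta\in(0,\infty)^K$ then gives the following Bayes factor against $\mathcal H_0:\sigma_1^2=\dots=\sigma_K^2$:
$$\mathrm{BF}_\pi=\int h(\theta)\,\pi(\mathrm d\theta),\qquad h(\theta)=\prod_j\theta_j^{a_j}\Big(\frac{\sum_j\theta_jW_j}{W_+}\Big)^{-A}.$$
The reduced likelihood $h$ depends only on the ratios of the $\theta_j$. Their default corresponds to independent $\mathrm{Gamma}(1/2)$ coordinates. A prior is *exchangeable* if permuting the coordinates of $\theta$ leaves it unchanged.

Let $\varphi(x)=x-1-\log x$ and $\lambda=\sum_ja_j\sigma_j^2/A$. The Kullback–Leibler separation of an alternative from the null is
$$D=\min_{v>0}\sum_ja_j\varphi(\sigma_j^2/v)=\sum_ja_j\varphi(\sigma_j^2/\lambda).$$
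For fixed $K$ and proportional sample sizes, this is the leading term of the default log Bayes factor under the alternative.

Along a sequence of designs and alternatives, we call a Bayes factor *consistent* if it tends in probability to $0$ under the null and to $\infty$ under the alternatives. We write $\mathbb P_0$ for the null and $\mathbb P$ for the alternative. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.2 Optional Stopping and Safe Statistics

After the Helmert transformation, group $j$ is a stream of independent $\mathcal N(0,\sigma_j^2)$ residuals, and $W_j$ is half the sum of squares of the first $2a_j$ of them. A *sampling plan* uses the residuals seen so far, and possibly randomization, to decide which stream to observe next or whether to stop. We require it to end after a bounded number of steps, with at least one residual from each group. It is *scale-free* if its decision probabilities are unchanged when all residuals are multiplied by a positive constant.

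Consider a nonnegative function $B$ of the pairs $(a_j,W_j)_{j\in[K]}$, defined for all sample sizes. We call it a *safe statistic* if

1. it is invariant under permutations of the pairs and under a common rescaling of the $W_j$; and
2. $\mathbb P_0(B\ge t)\le1/t$ for all $t>0$ at the end of every scale-free plan.

**Lemma 1.** For every exchangeable $\pi$, the Bayes factor $\mathrm{BF}_\pi$ is safe. ⋄

This is a case of known results on optional stopping under group invariance (Hendriksen et al., 2021; Pérez-Ortiz et al., 2024). Appendix A gives a short proof.

### 2.3 The Proposed Prior

Call a sequence of priors *hierarchical* if it draws a nondegenerate distribution $G$ on $(0,\infty)$ from a law that does not depend on $K$, and then draws the $\theta_j$ independently from $G$. Let $\pi^\circ$ be the hierarchical prior with these components:

- $G_0$, the law of a squared standard Cauchy variable, with weight $1/2$;
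- $G_{\varepsilon,\vartheta}=(1-\varepsilon)\delta_1+\varepsilon\delta_\vartheta$ for rational $\varepsilon\in(0,1)$ and positive rational $\vartheta\ne1$, with positive weights that sum to $1/4$;
- $G_s=\frac12(\delta_{1-s}+\delta_{1+s})$ for $s=2^{-i}$, $i\ge1$, with weight $1/(4i(i+1))$.

Let $\pi^*$ be $\pi^\circ$ conditioned on the $\theta_j$ not all being equal. It does not depend on the sample sizes.

**Proposition 2 (Desiderata).** For each $K\ge2$, $\mathrm{BF}_{\pi^*}$ is labelling invariant, predictively matched, information consistent, and model selection consistent for proportional sample sizes. If one sample grows while the others are fixed, it converges to a finite $(K-1)$-sample Bayes factor. As $K\to\infty$, it tends to zero in probability under the null for every sequence of designs. ⋄

*Proof.* See Appendix A.

## 3 Limits on the Attainable Evidence

The upper bounds on evidence below hold for all safe statistics. In particular, they allow an exchangeable prior to be chosen with full knowledge of the design and the true variances.

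### 3.1 A Finite-Sample Bound

**Theorem 3 (Imitation by optional stopping).** Suppose that groups $m+1,\dots,K$ have $a_j=b\ge5$ and variance $\sigma^2$. Suppose that groups $j\le m$ have $a_j<b$ and variances $\gamma_j\sigma^2$ with $0<\gamma_j\le1$. Let $T$ be a sum of $m$ independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\gamma_j^{a_j}$, and let
$$\Delta=\frac{K+\sum_{j\le m}a_j}{b^2}+\frac{\log(eK)}{b}.$$
There is an absolute constant $C$ such that the following hold for every safe $B$ and every integer $1\le k\le K-m$.

(a) For all $t>0$,
$$\mathbb P(B\ge t)\le\frac1t+\Pr(T>K-k)+C\Big(\Delta+\frac K{kb}\Big)^{1/2}.$$

(b) If $kb\ge K$ and $\Pr(T>K-k)\le1/2$, then $\mathbb P(\log B\ge x)\le C(1+\Delta)/x$ for $0<x\le K$. ⋄

*Proof.* See Appendix B.

The likelihood ratio of a smaller variance against the null variance is bounded by $\gamma_j^{-a_j}$. An experimenter can therefore produce a small group by rejection sampling from null groups, using $\gamma_j^{-a_j}$ of them on average. The rejected groups are sampled further and become large groups, which nearly erases the traces of rejection. The leading remaining trace is a common change of scale, to which $B$ is invariant. For this reason $\Delta$ contains $K/b^2$ rather than $K/b$.

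### 3.2 Model Selection Consistency with Small and Large Groups

Fix finitely many types $(\alpha_i,g_i)$ with $2\alpha_i\in\mathbb N$ and $g_i>0$, where not all $g_i$ equal one. As $K\to\infty$, let a proportion tending to $p_i>0$ of the groups have $a_j=\alpha_i$ and variance $g_i\sigma^2$, where $\sum_ip_i<1$. Let the remaining groups have variance $\sigma^2$ and a common size $N=2b+1\to\infty$. Then $D$ has order $K$. Define
$$\rho=\begin{cases}\sum_ip_i\,g_i^{-\alpha_i}&\text{if all }g_i\le1,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 4 (Two sharp thresholds).** In this setting the following hold. The constants depend on the types and proportions.

(i) If $\rho>1$, then $\mathrm{BF}_{\pi^*}$ is consistent and $\mathbb P(\log\mathrm{BF}_{\pi^*}\ge cK)\to1$. Every sequence of safe statistics has $\log^+B=O_P(K)$.

(ii) If $\rho<1$ and $b=o(\sqrt K)$, every sequence of safe statistics has $\log^+B=O_P(K/b^2)$. Some sequence of exchangeable priors gives a consistent Bayes factor with $\mathbb P(\log\mathrm{BF}_\pi\ge cK/b^2)\to1$. The prior $\pi^*$ itself does so if $b^2\log\log b=o(K)$.

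(iii) If $\rho<1$ and $\liminf b/\sqrt K>0$, every sequence of safe statistics is $O_P(1)$ under the alternative. If moreover $b/\sqrt K\to\infty$, then
$$\limsup_{K\to\infty}\mathbb P(B\ge t)\le1/t\quad\text{for all }t>0,\tag{1}$$
and every hierarchical prior has $\mathrm{BF}_\pi\to0$ in probability under the alternative. ⋄

*Proof.* See Appendix C.

Thus for $\rho<1$ a consistent exchangeable prior exists if and only if $N=o(\sqrt K)$. Inequality (1) is the usual bound on misleading evidence under the null, but here it holds under a fixed alternative. Note also that enlarging the large groups reduces the best attainable evidence.

### 3.3 Arbitrary Designs

The next result identifies how much separation an unbalanced design can hide.

**Theorem 5 (Sharp worst-case separation).** Let $r_*=3-2\sqrt2$ and $K\to\infty$.

(a) For every $0<r<r_*$ there are designs with $\min_jn_j\to\infty$, and alternatives with all variances in $[1,2]$ and $D\ge rK\log K$ for large $K$, for which every sequence of safe statistics satisfies (1).

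(b) For every sequence of designs there are exchangeable priors, depending only on the unordered list of sample sizes, whose Bayes factor is consistent against every sequence of alternatives with $\liminf D/(K\log K)>r_*$. ⋄

*Proof.* See Appendix D.

## 4 Special Cases and Comparisons

### 4.1 Two Sample Sizes

Let a fraction $p$ of the groups have $n$ observations each and variance $\gamma$ times that of the large groups, where $N/\sqrt K\to\infty$. By Theorem 4, every exchangeable prior misses all ratios in the interval
$$p^{2/(n-1)}<\gamma<1,$$
whereas $\pi^*$ detects each ratio outside its closure at an exponential rate. If half of the groups are duplicate measurements, the missed interval is $(1/4,1)$.

The effect is already present at moderate $K$. Take $K=100$, with ten groups of two observations whose standard deviation is one fifth of that in the other ninety. Then $\Pr(T>99)=\Pr(\mathrm{Bin}(99,0.2)\le9)<0.003$. By Theorem 3(a), in the limit $N\to\infty$ no exchangeable prior reaches a Bayes factor of $20$ with probability above $0.053$. In the same limit, the $F$-test that compares the two pooled variances has a median two-sided $p$-value of about $3\times10^{-6}$.

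### 4.2 Comparison with Bartlett's Test

The missed alternatives are detected by a standard omnibus test. Bartlett's (1937) test rejects for large values of
$$\Lambda=\max_\theta\log h(\theta)=\min_{v>0}\sum_ja_j\varphi(s_j^2/v).$$

**Proposition 6.** Suppose that $K\to\infty$, $\max_j\sigma_j^2/\lambda$ is bounded, and $D/\sqrt K\to\infty$. Then Bartlett's test with exact critical values has power tending to one at each fixed level. This applies to the alternatives in Theorems 4 and 5(a). ⋄

*Proof.* See Appendix D.4.

### 4.3 Priors That Are Not Exchangeable

Breaking the symmetry without regard to the sample sizes does not help. For any prior, the average of $\mathrm{BF}_\pi$ over the $K!$ labellings of the data is the Bayes factor of the symmetrized prior. In the settings of Theorems 4(iii) and 5(a), Markov's inequality therefore gives $\mathrm{BF}_\pi=O_P(1)$ when the labels are assigned at random.

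## 5 Conclusion

For scale invariant tests of many variances, labelling invariance, validity under groupwise optional stopping, and consistency cannot all hold in every design. We located the failure for designs with small and large groups, and found the sharp separation constant over all designs. A method that avoids the failure must give up one of the requirements. For example, it can tie the prior for each group to that group's size, at the expense of validity under optional stopping.

Theorem 4 does not cover the boundary $\rho=1$ or large groups of unequal sizes. The designs in Theorem 5(a) have rapidly increasing sample sizes and serve only to identify the worst case. Finally, $\pi^*$ was built to attain the rates, and we have not tuned its weights for applied use.

## References

Bartlett, M. S. (1937). Properties of sufficiency and statistical tests. *Proceedings of the Royal Society A, 160*, 268–282.

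Bayarri, M. J., Berger, J. O., Forte, A., & García-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. *Annals of Statistics, 40*, 1550–1577.

Berger, J. O., Ghosh, J. K., & Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors as model dimension grows. *Journal of Statistical Planning and Inference, 112*, 241–258.

Chen, J. (2022). *Empirical Bayes when estimation precision predicts parameters*. arXiv:2212.14444.

Cohen, A., & Marden, J. I. (1989). On the admissibility and consistency of tests for homogeneity of variances. *Annals of Statistics, 17*, 236–251.

Corenflos, A. (2026). *An iterated-logarithm price of anytime validity for log-optimal e-processes*. arXiv:2611.11874.

Dablander, F., van den Bergh, D., Wagenmakers, E.-J., & Ly, A. (2020). *Default Bayes factors for testing the (in)equality of several population variances*. arXiv:2003.06278.

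Donoho, D., & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics, 32*, 962–994.

Han, Y., & Niles-Weed, J. (2024). *Approximate independence of permutation mixtures*. arXiv:2408.09341.

Hendriksen, A., de Heide, R., & Grünwald, P. (2021). Optional stopping with Bayes factors: A categorization and extension of folklore results, with an application to invariant situations. *Bayesian Analysis, 16*, 961–989.

Jeffreys, H. (1939). *Theory of probability*. Oxford University Press.

Koolen, W. M., & Grünwald, P. (2022). Log-optimal anytime-valid E-values. *International Journal of Approximate Reasoning, 141*, 69–82.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics, 11*, 86–94.

Lockhart, R. A. (2019). *Bayes factors with (overly) informative priors*. arXiv:1907.02473.

Moreno, E., Girón, F. J., & Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. *Annals of Statistics, 38*, 1937–1952.

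Pérez-Ortiz, M. F., Lardy, T., de Heide, R., & Grünwald, P. D. (2024). E-statistics, group invariance and anytime-valid testing. *Annals of Statistics, 52*, 1410–1432.

Robins, J. M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine, 16*, 285–319.

Wang, M., & Sun, X. (2012). *Bayes factor consistency for unbalanced ANOVA models*. arXiv:1204.1567.

## Appendix A: Basic Properties

### A.1 Proof of Lemma 1

Fix the sample sizes, and let $\mathbb P_\theta$ be the law of the residuals when the precisions are $\theta$. Integrating out the radius in polar coordinates shows that the direction of the residual vector has likelihood ratio $h(\theta)$ against the null. Hence $\mathbb E_0[h(\theta)g]=\mathbb E_\theta[g]$ for every scale invariant function $g\ge0$.

Now take a scale-free plan and a scale invariant event $E$ determined by its observations. Each complete sequence of decisions fixes the sample sizes. Given the residuals, the probability that these decisions are taken and $E$ occurs is such a function $g$. Summing over decision sequences and integrating over $\pi$ gives
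$$\mathbb E_0[\mathrm{BF}_\pi 1_E]=\int\mathbb P_\theta(E)\,\pi(\mathrm d\theta).$$
By Markov's inequality,
$$\mathbb P_0(\mathrm{BF}_\pi\ge t)\le\mathbb P_0(E^c)+\frac1t\int\mathbb P_\theta(E)\,\pi(\mathrm d\theta).\tag{2}$$
Taking $E$ to be the whole space gives the tail bound. The invariance properties are immediate. ∎

### A.2 Hierarchical Priors

**Lemma 7.** For a hierarchical prior and any sequence of scale-free plans, $\mathrm{BF}_\pi\to0$ in $\mathbb P_0$-probability as $K\to\infty$. ⋄

*Proof.* Take the logarithm of the squared first residual in each group. Let $S_K$ be the empirical variance of these $K$ numbers, which is scale invariant. Put $v_0=\mathrm{Var}(\log\chi^2_1)$ and $E_K=\{S_K\le v_0+K^{-1/4}\}$. Then $\mathbb P_0(E_K)\to1$.

If the $\theta_j$ are drawn from a nondegenerate $G$, then $S_K\to v_0+\mathrm{Var}_G(\log\theta_1)\in(v_0,\infty]$ almost surely. Dominated convergence gives $\int\mathbb P_\theta(E_K)\pi(\mathrm d\theta)\to0$, and (2) completes the proof. ∎

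Put $\hat W_j=AW_j/W_+$. The inequality $\log z\le z-1$ gives
$$h(\theta)\ge\prod_j\theta_j^{a_j}e^{-(\theta_j-1)\hat W_j}.\tag{3}$$
Write $\mathrm{BF}_G$ for the Bayes factor with independent $\theta_j\sim G$. Then
$$\mathrm{BF}_G\ge\prod_jM_{G,a_j}(\hat W_j),\qquad M_{G,a}(w)=\int\vartheta^ae^{-(\vartheta-1)w}\,G(\mathrm d\vartheta).\tag{4}$$
The event that all $\theta_j$ are equal has $\pi^\circ$-probability at most $1/2$, and $h=1$ on it. Therefore
$$\max\{\mathrm{BF}_{\pi^\circ}-1,\ \tfrac12\mathrm{BF}_{G_0}\}\le\mathrm{BF}_{\pi^*}\le2\,\mathrm{BF}_{\pi^\circ}.\tag{5}$$

### A.3 Proof of Proposition 2

Labelling invariance follows from exchangeability. Predictive matching holds for every proper prior on the relative precisions (Dablander et al., 2020, Theorem 3.2). The claim for $K\to\infty$ follows from Lemma 7 and (5).

For information consistency, fix the sample sizes and let some ratio $s_j^2/s_k^2$ tend to zero, so that $\hat W_j\to0$. In (4) with $G=G_0$, all factors are bounded away from zero because $\hat W_i\le A$. The $j$th factor diverges because $\int\vartheta^aG_0(\mathrm d\vartheta)=\infty$ for $a\ge1/2$.

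For model selection consistency, let $n_j=c_jn$. Under the null, apply (2) to $E=\{\max_j|\log(s_j^2/s_K^2)|\le n^{-1/4}\}$. We have $\mathbb P_0(E)\to1$, while $\mathbb P_\theta(E)\to0$ for $\pi^*$-almost every $\theta$. Under an alternative, $A^{-1}\log h$ converges locally uniformly to a continuous function. Its value at the true precisions is $\lim D/A>0$. Since $\pi^*$ has full support, the Bayes factor diverges.

Finally, let $n_K\to\infty$ with the other samples fixed, and normalize $\theta_K=1$. Almost surely,
$$h(\theta)\to\prod_{j<K}\theta_j^{a_j}e^{-(\theta_j-1)W_j/\sigma_K^2}\quad\text{for all }\theta.$$
The limit is the likelihood ratio of the first $K-1$ samples against the known variance $\sigma_K^2$. Moreover, $\log h\le\Lambda\le\sum_{j<K}a_j\varphi(s_j^2/s_K^2)$, which stays bounded. Dominated convergence gives the claim. ∎

## Appendix B: Proof of Theorem 3

### B.1 A Shuffling Lemma

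Let $X\sim\mathrm{Gamma}(b)/b$ have density $f$, where $b\ge5$. Let $\Psi$ consist of the constant function $1$ and all functions $\psi(x)=\int_0^\infty(1-e^{-sx})\,\mu(\mathrm ds)$, with $\mu$ a positive measure, such that $\mathbb E\psi(X)=1$.

Han and Niles-Weed (2024) compare permutation mixtures with the product of their marginals. We need the divergence in the opposite direction, and from a rescaled gamma product.

**Lemma 8.** Let $\psi_1,\dots,\psi_L\in\Psi$. Let $R$ be the law of independent draws from $\psi_1f,\dots,\psi_Lf$, listed in uniformly random order. There is $\xi\in[1,1+1/b]$ such that the density $f_\xi$ of $\xi X$ satisfies
$$\mathrm{KL}(f_\xi^{\otimes L}\,\|\,R)\le C\Big(\frac L{b^2}+\frac{\log(eL)}b\Big),$$
with $C$ absolute. ⋄

*Proof.* Write $y=x-1$. Call a function *small* if its absolute value is at most $Ce^x(y^2+1/b)$.

*Linearizing $\psi$.* The function $(e^{-u}-1+u)/u^2=\int_0^1(1-v)e^{-uv}\,\mathrm dv$ is decreasing, and $sy\ge-s$. Hence
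$$0\le e^{-s}(e^{-sy}-1+sy)\le y^2e^{-s}(e^s-1-s)\le y^2(1-e^{-s}).$$
Let $\delta=\psi'(1)/\psi(1)$, which lies in $[0,1]$ by concavity. Integrating against $\mu$ gives
$$|\psi(x)-\psi(1)(1+\delta y)|\le\psi(1)y^2.$$
Jensen's inequality gives $\psi(1)\ge1$, and taking expectations in the last display gives $\psi(1)\le b/(b-1)$. Therefore $\psi-1-\delta y$ is small. Also $\psi(x)\ge\min(1,x)$, since $\psi$ is nonnegative, increasing and concave. The same conclusions hold for $\psi\equiv1$ with $\delta=0$.

*Choosing the scale.* Let $\delta_i$ correspond to $\psi_i$, let $\bar\delta$ be the average of the $\delta_i$, and put $\xi=1+\bar\delta/b$. The ratio
$$\ell(x)=f_\xi(x)/f(x)=\xi^{-b}e^{bx(1-1/\xi)}$$
satisfies $e^{-1}\le\ell\le e^x$ and $|\log\ell-\bar\delta y|\le(1+x)/b$. Since $|\ell-1-\log\ell|\le e^x(\log\ell)^2$, the function $\ell-1-\bar\delta y$ is small.

*A coupling.* Let $u(x)$ be $y1_{\{|y|\le1/6\}}$ minus its mean under $f$. Then $|u|\le1/3<e^{-1}$ and $|u-y|\le6y^2+6/b$.

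Draw a uniform ordering $J_1,\dots,J_L$ of $[L]$, and let $\bar\delta_t$ be the average of $\delta_{J_t},\dots,\delta_{J_L}$. Given the ordering, draw the $X_t$ independently from the densities $q_tf$, where
$$q_t=\ell+(\delta_{J_t}-\bar\delta_t)u\ \ge0 .$$
Given $(J_i,X_i)_{i<t}$, the index $J_t$ is uniform on the unused indices, so $X_t$ has density $\ell f$. Thus $(X_t)_{t\le L}$ has law $f_\xi^{\otimes L}$. Using $\psi_{J_t}$ in place of $q_t$ would produce $R$. Data processing and $\mathrm{KL}\le\chi^2$ yield
$$\mathrm{KL}(f_\xi^{\otimes L}\|R)\le\sum_{t=1}^L\mathbb E\int(q_t-\psi_{J_t})^2(1+1/x)f(x)\,\mathrm dx.\tag{6}$$
We have
$$q_t-\psi_{J_t}=(\bar\delta-\bar\delta_t)y+(\ell-1-\bar\delta y)+(\delta_{J_t}-\bar\delta_t)(u-y)-(\psi_{J_t}-1-\delta_{J_t}y),$$
and the last three terms are small.

For $b\ge5$ we have $\mathbb E[e^{4X}(1+1/X)^2]\le C$ and $\mathbb E(X-1)^8\le C/b^4$. By the Cauchy–Schwarz inequality, the $t$th term in (6) is at most $C/b^2+C\,\mathbb E(\bar\delta-\bar\delta_t)^2/b$. The variance formula for sampling without replacement gives $\mathbb E(\bar\delta-\bar\delta_t)^2\le1/(L-t+1)$. Summing over $t$ proves the lemma. ∎

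### B.2 The Sampling Plan

By scale invariance take $\sigma^2=1$. Put $\kappa_j=1/\gamma_j-1\ge0$, and run the following plan on $K$ null streams of variance one.

1. Observe $2b$ residuals from each of $k$ pilot streams. Let $Z$ be their pooled sample variance.
2. Fill slots $j=1,\dots,m$ in turn. For slot $j$, take an unused stream and observe $2a_j$ residuals, with half sum of squares $V$. Accept the stream with probability $e^{-\kappa_jV/Z}$. Repeat until a stream is accepted or none is left.
3. Complete every stream that was not accepted to $2b$ residuals.

The plan is scale-free. Let $Q$ be the law of its observations and decisions, so that $Q(B\ge t)\le1/t$. Let $Q^\circ$ be the corresponding law when $Z$ is replaced by $1$ in step 2. The latter plan is easier to analyze but is not scale-free, so we first compare the two.

Suppose that $|Z-1|\le1/4$, and write $v=\kappa_jV$. For $v>0$, the $\chi^2$ divergence between the two laws of a single decision is
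$$\frac{(e^{-v}-e^{-v/Z})^2}{e^{-v/Z}(1-e^{-v/Z})}\le\frac{16}9(Z-1)^2\frac{v^2e^{-8v/5}}{e^{-4v/3}(1-e^{-4v/5})}\le C_1(Z-1)^2,$$
for an absolute constant $C_1\ge8$. For $v=0$ the two laws agree. There are at most $K$ such decisions, so successive conditioning gives
$$\mathbb E_Q\big[(\mathrm dQ^\circ/\mathrm dQ)^2\mid\text{pilot}\big]\le e^{C_1K(Z-1)^2}\quad\text{if }|Z-1|\le1/4.\tag{7}$$
By Jensen's and Pinsker's inequalities, the conditional total variation distance is at most $C\sqrt K|Z-1|$. With $C\ge4$, this bound also holds when $|Z-1|>1/4$. Since $Z$ has mean one and variance $1/(kb)$,
$$\mathrm{TV}(Q^\circ,Q)\le C\sqrt{K/(kb)}.\tag{8}$$

Next suppose that $kb\ge K$ and $0<x\le K$. Put $\eta^2=x/(2C_1K)\le1/16$. Chernoff's bound gives $\Pr(|Z-1|>\eta)\le2e^{-kb\eta^2/3}$. On the complementary event we use (7) and the Cauchy–Schwarz inequality, and obtain
$$Q^\circ(B\ge e^x)\le2e^{-x/(6C_1)}+(e^{x/2}e^{-x})^{1/2}\le3e^{-c_1x},\qquad c_1=\frac1{6C_1}.\tag{9}$$

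### B.3 Comparison with the Alternative

Under $Q^\circ$, a trial for slot $j$ is accepted with probability $(1+\kappa_j)^{-a_j}=\gamma_j^{a_j}$. The accepted value has exactly the law $\gamma_j\mathrm{Gamma}(a_j)$. All slots are therefore filled with probability $\Pr(T\le K-k)$. Call this event success.

Condition on a successful sequence of decisions. The streams are then independent. A stream rejected at slot $j$ has a final sample variance whose density relative to $f$ is proportional to
$$x\mapsto\mathbb E\big[1-e^{-\kappa_jbUx}\big],\qquad U\sim\mathrm{Beta}(a_j,b-a_j),$$
by beta–gamma independence. This relative density belongs to $\Psi$. Pilot and untried streams have relative density $1$.

Give the stream in slot $j$ the label $j$, and shuffle the other $K-m$ streams. This does not change $B$. Take $\xi$ from Lemma 8, and compare these data with the alternative in which all variances are multiplied by $\xi$. The small groups contribute $\sum_{j\le m}a_j\varphi(\xi)\le\sum_{j\le m}a_j/(2b^2)$ to the divergence. By Lemma 8, the total divergence is at most $C\Delta$.

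Now pass to the normalized vector $(W_j/W_+)_j$. Its law $\bar P$ under the rescaled alternative does not depend on $\xi$. Let $\bar Q$ be its law for the relabelled data under $Q^\circ$, given success. Averaging over decision sequences and using convexity gives
$$\mathrm{KL}(\bar P\|\bar Q)\le C\Delta.\tag{10}$$

Conditioning on success changes a probability by at most $\Pr(T>K-k)$. Pinsker's inequality, (8) and (10) therefore give
$$\mathbb P(B\ge t)\le Q(B\ge t)+\Pr(T>K-k)+C\big(\Delta+K/(kb)\big)^{1/2}.\tag{11}$$
This proves (a).

For (b), let $E=\{B\ge e^x\}$. Then $\bar Q(E)\le6e^{-c_1x}$ by (9). The Donsker–Varadhan inequality, applied to $c_1x1_E$, gives
$$c_1x\,\bar P(E)\le\mathrm{KL}(\bar P\|\bar Q)+\log\big(1+e^{c_1x}\bar Q(E)\big)\le C\Delta+\log7.\qquad∎$$

## Appendix C: Proof of Theorem 4

Take $\sigma^2=1$. Then $A$ has order $Kb$, and $\lambda=1+O(1/b)$.

### C.1 Bounds for Safe Statistics

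A fixed design is a scale-free plan. The Donsker–Varadhan argument above, with the closest null in place of $\bar Q$, gives $\mathbb P(\log B\ge x)\le(D+\log2)/x$. Since $D=O(K)$, this proves the upper bound in (i).

Suppose that $\rho<1$, and take $k=\lfloor(1-\rho)K/2\rfloor$. Since $\rho\ge\sum_ip_i$, we have $k\le K-m$ for large $K$. The law of large numbers gives $T/K\to\rho$, so $\Pr(T>K-k)\to0$. Also $K/(kb)\to0$ and $\Delta=O(1+K/b^2)$. Theorem 3(b), with $x$ a large multiple of $1+K/b^2$, gives the $O_P$ bounds in (ii) and (iii). Such an $x$ is eventually at most $K$ because $b\to\infty$.

If $b/\sqrt K\to\infty$, then $\Delta\to0$ and Theorem 3(a) gives (1). For a hierarchical prior, Lemma 7 shows that $Q(\mathrm{BF}_\pi\ge t)\to0$ for each $t>0$. The last claim in (iii) now follows from (11).

### C.2 Attainment When $\rho>1$

We perturb the point mass at one, as in Lindsay's (1983) gradient criterion for mixtures. For $W\sim g\,\mathrm{Gamma}(\alpha)$,
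$$\mathbb E\big[\vartheta^\alpha e^{-(\vartheta-1)W}\big]=\Big(\frac{\vartheta}{1+g(\vartheta-1)}\Big)^\alpha$$
if the denominator is positive, and the expectation is infinite otherwise. It tends to $g^{-\alpha}$ as $\vartheta\to\infty$. If $g>1$, it is infinite for small $\vartheta$. Since $\rho>1$, there is a rational $\vartheta\ne1$ for which the $p_i$-weighted sum of these expectations exceeds one.

For $W$ of type $i$, put $Y_i=\min_{|z-1|\le\eta}\vartheta^{\alpha_i}e^{-(\vartheta-1)zW}$. By monotone convergence, $\sum_ip_i\mathbb EY_i>1$ for some $\eta\in(0,1)$. Define
$$\Phi(\varepsilon)=\sum_ip_i\,\mathbb E\log(1-\varepsilon+\varepsilon Y_i)+\Big(1-\sum_ip_i\Big)\log(1-\varepsilon).$$
Concavity and monotone convergence give $\Phi(\varepsilon)/\varepsilon\to\sum_ip_i\mathbb EY_i-1>0$ as $\varepsilon\downarrow0$. Fix a rational $\varepsilon$ with $\Phi(\varepsilon)>0$.

With probability tending to one, $|A/W_+-1|\le\eta$. Apply (4) to $G_{\varepsilon,\vartheta}$, and bound the factor of each large group below by $1-\varepsilon$. By the law of large numbers, $\log\mathrm{BF}_{G_{\varepsilon,\vartheta}}\ge K\Phi(\varepsilon)/2$ with probability tending to one. This component has a fixed positive weight, so (5) and Proposition 2 complete the proof of (i).

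### C.3 Attainment When $b=o(\sqrt K)$

Let $s\le1/b$ and $a\le b$, and write $U=w-a$. Then
$$\log M_{G_s,a}(w)=\tfrac a2\log(1-s^2)+\log\cosh\big(sU-a(\operatorname{artanh}s-s)\big).$$
We use $\log\cosh z\ge z^2/2-z^4/12$, $\log(1-s^2)\ge-s^2-s^4$, and $0\le\operatorname{artanh}s-s\le s^3$. Together with $b|U|\le2b^2+U^4$, these give
$$\log M_{G_s,a}(w)\ge\tfrac{s^2}2(U^2-a)-Cs^4(U^4+b^2).\tag{12}$$

Put $\tilde g_j=\sigma_j^2/\lambda$, $\tilde W_j=W_j/\lambda$ and $\tilde U_j=\tilde W_j-a_j$. Then $\mathbb E\tilde U_j=O(1)$ and $\mathbb E\tilde U_j^8\le Cb^4$. Since $\sum_ja_j(\tilde g_j-1)=0$,
$$\sum_j(\mathbb E\tilde U_j^2-a_j)=\sum_ja_j(a_j+1)(\tilde g_j-1)^2\ge cK.$$
The standard deviation of $\sum_j\tilde U_j^2$ is $O(b\sqrt K)=o(K)$.

We have $U_j:=\hat W_j-a_j=\tilde U_j+\zeta\tilde W_j$, where $\zeta=A/\sum_j\tilde W_j-1=O_P((Kb)^{-1/2})$. Because $\mathbb E|\tilde U_j\tilde W_j|\le Cb^{3/2}$, the cross term $\zeta\sum_j\tilde U_j\tilde W_j$ is $O_P(b\sqrt K)=o_P(K)$. Furthermore, $\sum_j\tilde U_j^4$ has mean $O(Kb^2)$ and variance $O(Kb^4)$, and $\zeta^4\sum_j\tilde W_j^4=O_P(b^2/K)$. With probability tending to one, therefore,
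$$\sum_j(U_j^2-a_j)\ge cK\qquad\text{and}\qquad\sum_jU_j^4\le CKb^2.$$
On this event, (4) and (12) give $\log\mathrm{BF}_{G_s}\ge cKs^2-CKb^2s^4$. Choose $s=2^{-i}\in(c_2/(2b),c_2/b]$ with $c_2$ a small constant. Then $\log\mathrm{BF}_{G_s}\ge cK/b^2$.

The weight of $G_s$ in $\pi^\circ$ is at least $c/\log^2b$, which proves the claim about $\pi^*$. In general, use the prior $(1-w)\pi^*+wG_s^{\otimes K}$ with $w=b^2/K\to0$. Under the alternative, the weight costs only $\log(K/b^2)=o(K/b^2)$. Under the null, $\mathrm{BF}_{\pi^*}\to0$ by Proposition 2, and $w\,\mathrm{BF}_{G_s}\to0$ by Markov's inequality. ∎

## Appendix D: Arbitrary Designs

### D.1 Uniform Estimates for Gamma Variables

For $a\ge1/2$, let $F_a(y)=a(e^y-1-y)$. Treating $|y|\le1$ and $|y|>1$ separately gives
$$|F_a'(y)|\le C\sqrt a\,(1+F_a(y)),\qquad\sqrt a\,|y|\le C(1+F_a(y)).\tag{13}$$
The variable $Y=\log(\mathrm{Gamma}(a)/a)$ has density $k_ae^{-F_a(y)}$, where $k_a=a^ae^{-a}/\Gamma(a)$. By Stirling's formula, $k_a$ has order $\sqrt a$ uniformly in $a\ge1/4$. Hence
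$$\mathbb Ee^{F_a(Y)/2}=k_a/k_{a/2}\le C,\qquad\mathbb E\sqrt a\,|Y|\le C.\tag{14}$$
Changing variables on either half-line and using (13) gives
$$\Pr\big(\pm Y>0,\ u\le F_a(Y)\le u+1\big)\ge\frac{ce^{-u}}{2+u}\qquad(u\ge0).\tag{15}$$
All these constants are absolute.

### D.2 Proof of Theorem 5(a)

Fix $r'\in(r,r_*)$. For large $K$, put
$$d=r'\log K,\qquad m=K-\lceil K/\log K\rceil,\qquad H=K/\log^3K.$$
For each $K$ we choose $K\le a_1<\dots<a_m<b$ recursively, each sufficiently large given its predecessors. Group $j\le m$ has shape $a_j$ and variance $\gamma_j=1+\sqrt{2d/a_j}\le2$. The other groups have shape $b$ and variance one.

Let $\ell_j$ be the likelihood ratio of $P_j=\gamma_j\mathrm{Gamma}(a_j)$ against $\mathrm{Gamma}(a_j)$. Under $P_j$, $\log\ell_j$ is distributed as $a_j\varphi(\gamma_j)+(\gamma_j-1)(\mathrm{Gamma}(a_j)-a_j)$. This converges to $\mathcal N(d,2d)$ as $a_j\to\infty$. The limit law exceeds $\log H$ with probability at most
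$$\exp\Big(-\frac{(\log H-d)^2}{4d}\Big)=K^{-(1-r')^2/(4r')+o(1)}.$$
Since $r'<3-2\sqrt2$, we have $(1-r')^2>4r'$. Thus, for some fixed $\epsilon>0$, all large $K$, and $a_j$ large enough,
$$P_j(\ell_j>H)\le K^{-1-\epsilon}.\tag{16}$$

Take $K$ null streams of variance one and reserve one as a pilot. At stage $j\le m$, extend each of the other $K-j$ streams that have not been stopped to $2a_j$ residuals. Examine them in order, and accept a stream with half sum of squares $V$ with probability $\min(1,\ell_j(V)/H)$. Stop the first accepted stream and label it $j$. If none is accepted, use the first stream.

For fixed $v$ and $\alpha$, the total variation distance between $v+\mathrm{Gamma}(a-\alpha)$ and $\mathrm{Gamma}(a)$ tends to zero as $a\to\infty$. Indeed, after subtracting $a$ and dividing by $\sqrt a$, both densities converge to the standard normal density, and Scheffé's lemma applies. By dominated convergence, we can choose $a_j$ so large that replacing the stage-$j$ sums by independent $\mathrm{Gamma}(a_j)$ variables, independent of the earlier stages, costs at most $K^{-2}$ in total variation.

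For such variables, each trial succeeds with probability at least $1/(2H)$, by (16). There are at least $K/\log K$ trials, so all fail with probability at most $e^{-(\log K)^2/2}$. An accepted value has density proportional to $\min(\ell_j,H)$ relative to $\mathrm{Gamma}(a_j)$. By (16), its law is within $K^{-1-\epsilon}$ of $P_j$. Summing the errors over the stages shows that the stopped values are within $o(1)$ of $\bigotimes_{j\le m}P_j$ in total variation.

Complete all remaining streams to $2b$ residuals. For large $b$, the same argument makes their sums independent $\mathrm{Gamma}(b)$ variables, independent of the stopped values, up to an error $1/K$.

To make the plan scale-free, observe the pilot first, and replace each $V$ in the acceptance probabilities by $V/Z$, where $Z$ is the pilot's sample variance. As $b\to\infty$ we have $Z\to1$. The number of decisions is bounded and their probabilities are continuous in $Z$. For large $b$, this change therefore also costs at most $1/K$.

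After relabelling, the output of a scale-free plan under the null is thus within $o(1)$ of the alternative in total variation. This proves (1). Finally, $D=\sum_{j\le m}a_j\varphi(\gamma_j)-A\varphi(\lambda)$. Each summand tends to $d$ as $a_j\to\infty$, and the last term tends to zero as $b\to\infty$. We can therefore also ensure that $D\ge rK\log K$. ∎

### D.3 Proof of Theorem 5(b)

The proof uses the most extreme group, as in the analysis of the maximum test by Donoho and Jin (2004). The prior pays a factor $K$ to find that group and a second factor $K$ to guess its size.

*The prior.* Define $\pi^\dagger$ as follows. Choose $j\in[K]$ uniformly. Independently, set $s=1$ with probability $1/2$, and otherwise set $s=a_k^{-1/2}$ for a uniform $k\in[K]$. Draw $\log\theta_j$ from a centred Cauchy distribution with scale $s$, and set all other coordinates to one. This prior is exchangeable.

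We use $(1-w)\pi^*+w\pi^\dagger$ with $w=1/\log K$. Its Bayes factor tends to zero under the null, as in Appendix C.3. It suffices to show that under the alternative $\mathrm{BF}_{\pi^\dagger}$ exceeds a positive power of $K$ with probability tending to one.

For $w'=ae^y$ and $\vartheta=e^t$, we have
$$\vartheta^ae^{-(\vartheta-1)w'}=e^{F_a(y)-F_a(y+t)}.$$
On the interval $|y+t|\le a^{-1/2}$, we have $F_a(y+t)\le C$. By (13), for $s\in\{1,a^{-1/2}\}$ the Cauchy density on this interval is at least $c/\{s(1+F_a(y))^2\}$. Integrating (3) therefore gives
$$\mathrm{BF}_{\pi^\dagger}\ge c\max_j\frac{e^{\hat d_j}}{(1+\hat d_j)^2\,K\min(K,\sqrt{a_j})},\qquad\hat d_j=F_{a_j}\Big(\log s_j^2-\log\frac{W_+}A\Big).\tag{17}$$

*Reduction to intervals.* Choose $r>r'>r_*$ such that $D\ge rK\log K$ for large $K$. Since $\sqrt{r_*}+1=\sqrt2$, there are $\beta,\eta\in(0,1)$ with
$$(\sqrt{r'}+\sqrt\beta)^2>2+\eta,\qquad r'+\beta>1+\eta.$$
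Put $t_j=(2+\eta)\log K$ if $a_j\ge\log^3K$, and $t_j=(1+\eta)\log K$ otherwise. Define the compact intervals
$$I_j=\{z:F_{a_j}(\log s_j^2-z)\le t_j\}.$$
If they have no common point, then $\hat d_j>t_j$ for some $j$. In that case (17) gives $\mathrm{BF}_{\pi^\dagger}\ge K^{\eta/2}$ for large $K$.

Let $E_+(z)$ be the event that some $I_j$ lies entirely to the right of $z$. Let $E_-(z)$ be the event that some $I_j$ lies entirely to its left. We claim that
$$\inf_z\max\{\mathbb P(E_+(z)),\mathbb P(E_-(z))\}\to1.\tag{18}$$
Both probabilities are continuous in $z$. The first decreases from one to zero and the second increases from zero to one, so they are equal at some $z$. By (18), both events at that point occur with probability tending to one. The intervals then have no common point, so (18) implies the theorem.

*Proof of (18).* Fix $z$, and put $y_j=\log\sigma_j^2-z$ and $d_j=F_{a_j}(y_j)$. The definition of $D$ gives $\sum_jd_j\ge rK\log K$. Also $\log s_j^2-z=y_j+Y_j$, where the $Y_j$ are independent and distributed as in Appendix D.1.

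*Case 1: some $d_j>\log^2K$.* By (14), the event $\sqrt{a_j}|Y_j|\le\sqrt{\log\log K}$ has probability tending to one. On this event, (13) shows that $\log(1+F_{a_j})$ varies by at most $C\sqrt{\log\log K}$ between $y_j$ and $y_j+Y_j$. For large $K$, it follows that $F_{a_j}>3\log K>t_j$ on this whole segment. Hence $E_+(z)$ occurs if $y_j>0$, and $E_-(z)$ occurs if $y_j<0$.

*Case 2: all $d_j\le\log^2K$.* At least $(r-r')K/\log K$ indices have $d_j\ge r'\log K$. At least half of these have $y_j$ of one common sign. By (15), with probability at least $1-\exp(-cK^{1-\beta}/\log^2K)$, one of the latter indices has $Y_j$ of that sign and
$$\beta\log K\le F_{a_j}(Y_j)\le\beta\log K+1.$$
For this index, use the identity
$$F_{a_j}(y_j+Y_j)=d_j+F_{a_j}(Y_j)+a_j(e^{y_j}-1)(e^{Y_j}-1).$$
The last term is positive. If $a_j<\log^3K$, the sum is therefore at least $(r'+\beta)\log K>t_j$.

If $a_j\ge\log^3K$, both $y_j$ and $Y_j$ tend to zero uniformly. The last term then equals $(2+o(1))\sqrt{d_jF_{a_j}(Y_j)}$, and the sum is at least $(1-o(1))(\sqrt{r'}+\sqrt\beta)^2\log K>t_j$. In either situation, the event $E_\pm(z)$ with the common sign occurs.

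All bounds are uniform in $z$, which proves (18). ∎

### D.4 Proof of Proposition 6

Write $W_j=\lambda\tilde g_jV_j$, where $\tilde g_j=\sigma_j^2/\lambda$ and the $V_j\sim\mathrm{Gamma}(a_j)$ are independent. Let $\Lambda_0$ be Bartlett's statistic computed from the $V_j$, so that it has the null distribution. With $V_+=\sum_jV_j$,
$$\Lambda_0=\sum_ja_j\varphi(V_j/a_j)-A\varphi(V_+/A),\qquad\Lambda=\Lambda_0+D+A\log\Big(1+\frac{\sum_j(\tilde g_j-1)V_j}{V_+}\Big).$$
By (14), $\mathrm{Var}(\Lambda_0)\le CK$. The critical value is therefore $\mathbb E\Lambda_0+O(\sqrt K)$.

Since the $\tilde g_j$ are bounded, $\sum_j(\tilde g_j-1)V_j$ has mean zero and variance at most $C\min(D,A)$. Also $V_+/A\to1$ in probability. Hence
$$\Lambda=\mathbb E\Lambda_0+D+O_P(\sqrt K+\sqrt D),$$
and $D/\sqrt K\to\infty$ gives the result. ∎
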